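\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\K}{\mathbb{K}}

\title{Optimal Input Design for Stable Partially Observed Linear Systems\\ with Regular Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the large sample design problem for deterministic inputs, under the Cameron--Martin energy constraint, for stable linear systems of any dimension that start from rest and have nondegenerate observation noise. The noise consists of independent copies of any Gaussian process with stationary increments whose spectral density satisfies Szeg\H{o}'s condition. Optimal designs combine an initial burst with narrow band signals, and the limit set of information matrices need not be convex. For a scalar parameter, or a weighted trace criterion, the optimal contribution of the input is determined by a Riccati equation and one matrix inequality. It lies between its Brownian value and $(1-\rho^2)^{-1}$ times that value, where $\rho$ is the maximal correlation between past and future increments, and this factor is sharp. If $\rho<1$ and the parameter is identifiable from the transfer function, a two-stage procedure attains the optimal quadratic risk.
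\end{abstract}

\noindent\textbf{Keywords:} mixed fractional Brownian motion, optimal input, partial observation, Riccati equation, Szeg\H{o} function

\section{Introduction}

Estimation of the drift $\vt>0$ of an Ornstein--Uhlenbeck process is well understood for fractional noise \cite{KLB02} and for mixed fractional noise \cite{CK19}. In both cases the Fisher information grows like $T/(2\vt)$. Cai and Zhang \cite{CZ21} asked how much is gained by adding an input $u$ of limited energy,
\begin{equation}\label{ou}
dX_t=-\vt X_t\,dt+u(t)\,dt+d\xi_t,\qquad X_0=0,
\end{equation}
where $\xi=W+B^H$ is the mixed fractional Brownian motion (mfBm), the sum of a Brownian motion and an independent fractional Brownian motion (fBm).

We study this question for the general system
\begin{equation}\label{model}
dX_t=(A_\vt X_t+B_\vt u(t))\,dt+S_\vt\,d\xi_t,\qquad
dY_t=(C_\vt X_t+D_0u(t))\,dt+D\,d\xi_t ,
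\end{equation}
with $X_0=0$ and $Y_0=0$. All processes may be vector valued, only $Y$ is observed, and the coefficients are smooth functions of $\vt$ in an open subset of $\mathbb R^d$. The transfer functions are
$$
F_\vt(p)=D_0+C_\vt(p-A_\vt)^{-1}B_\vt,\qquad N_\vt(p)=D+C_\vt(p-A_\vt)^{-1}S_\vt .
$$
Two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The coordinates of $\xi$ are independent copies of a centered Gaussian process with stationary increments and a known even spectral density $f$, with $\int_{\mathbb R}(f+|\log f|)(1+\omega^2)^{-1}d\omega<\infty$.
\item[(A2)] $A_\vt$ is stable, $DD^\top=I$, and $N_\vt(p)$ has full row rank for $\re p\ge0$.
\end{itemize}
The rank condition is automatic when the state and observation noises are independent, that is, when $S_\vt D^\top=0$. Model \eqref{ou} is included by observing $Y_t=X_t+\int_0^tX_s\,ds$.

The classical theory of input design works in the frequency domain. The information matrices form a convex set generated by sinusoids (Mehra \cite{M74}). Ovseevich, Khasminskii and Chow \cite{OKC00} constructed an efficient adaptive design for systems observed in white noise. Particular systems of order one or two with fractional noise were treated by Brouste, Kleptsyna and Popier \cite{BKP12}, Brouste and Cai \cite{BC13} and Cai and Lv \cite{CL20}, and the mixed case in \cite{CZ21}. These works state that the optimal information does not depend on $H$. For \eqref{ou} the stated value is $1/(2\vt)+1/\vt^2$.

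Let $\I_T(\vt,\cdot)$ be the Fisher information matrix of $(Y_t,\,t\le T)$, and let $\U_T$ be the class of deterministic inputs of Cameron--Martin energy at most $T$, defined in \eqref{UT}. Put
$$
\mathcal R_T(\vt)=\inf_{v\in\U_T}\tr \I_T(\vt,v)^{-1},\qquad\text{and, if $d=1$,}\qquad \mathcal J_T(\vt)=\sup_{v\in\U_T}\I_T(\vt,v).
$$
There are two tasks. The first is to find the optimal information and the optimal inputs as $T\to\infty$. The second is to find, without knowing $\vt$, a design and an estimator such that, on a compact set $\K$,
\begin{equation}\label{eff}
\sup_{\vt\in\K}\left|\frac{\E_\vt|\overline\vt_T-\vt|^2}{\mathcal R_T(\vt)}-1\right|\longrightarrow0 .
\end{equation}
For $d=1$ this gives efficiency in the sense of \cite{CL20,CZ21}. As there, the benchmark is the best deterministic input. We do not optimize over feedback laws.

Theorems \ref{t:set} and \ref{t:main} settle the first task. Theorem \ref{t:eff} settles the second for identifiable systems and for noises whose past and future have maximal correlation $\rho<1$, which include fBm and mfBm. The answer does depend on the noise. The system is known to be at rest at time $0$, and an input concentrated near that time can be more informative than every sinusoid. Brownian noise is the least favourable one for every system, and the largest possible gain over it is $(1-\rho^2)^{-1}$ (Theorem \ref{t:comp}).

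In particular, the value stated in \cite{CZ21} is correct only if $H<1/4$ and $\vt$ does not exceed an explicit threshold (Theorem \ref{t:ou}). The upper bound given there (Lemma 4.1 of the arXiv version) assumes that the leading coefficient of a certain determinant stays positive. Independence of $H$ also fails in the partially observed model of \cite{BC13}.

The closest earlier sign of this effect is due to Bercu, Coutin and Savy \cite{BCS11}. For the uncontrolled fractional Ornstein--Uhlenbeck process with $H>1/2$, they found that the limiting cumulant function of the energy is finite only up to $\vt^2(1-\delta_H^2)/2$, where $\delta_H=(1-\sin\pi H)/(1+\sin\pi H)$. The constant in Theorem \ref{t:ou}(i) is implicit in that result. We also borrow several ideas. Completion of squares by an indefinite Riccati equation comes from $H^\infty$ control \cite{ZDG96}. The angle between past and future is due to Helson and Szeg\H{o} \cite{HS60}. The kernel \eqref{pick} is of the kind that describes multipliers of de Branges--Rovnyak spaces \cite{LS93}, and the function $\mathcal E$ below is the entropy used by Bessonov and Denisov \cite{BD20}. A short pilot experiment followed by one Newton step is the scheme of \cite{OKC00,CL20}.

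Section 2 states the results and Section 3 proves them. Four lemmas are collected in the Appendix.

\section{Main Results}

\subsection{Transformation of the model}

For a step function $h$ with bounded support, write $\hat h(p)=\int e^{-pt}h(t)\,dt$ and
$$
\|h\|^2=\E\Big(\int h^\top d\xi\Big)^2=\frac1{2\pi}\int_{\mathbb R}|\hat h(i\omega)|^2f(\omega)\,d\omega .
$$
We identify $h$ with $\hat h(i\,\cdot)\in L^2(f)$. For $0<T\le\infty$, let $L_T$ be the closure of the real step functions supported in $[0,T]$, and let $\Pi_T$ be the orthogonal projection onto $L_T$. The same symbols serve in every vector dimension. The noise will enter through two functions analytic in $\re p>0$:
$$
m(p)=\frac1\pi\int_{\mathbb R}\frac{p\,f(\omega)}{p^2+\omega^2}\,d\omega,\qquad
\phi(p)=\exp\Big(\frac1{2\pi}\int_{\mathbb R}\frac{p\log f(\omega)}{p^2+\omega^2}\,d\omega\Big).
$$
Here $\phi$ is the outer function with $|\phi(i\omega)|^2=f(\omega)$. Put $\beta=1-2H$ and $c_H=\Gamma(2H+1)\sin\pi H$. For fBm,
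\begin{equation}\label{fbm}
f(\omega)=c_H|\omega|^\beta,\qquad \phi(p)^2=c_Hp^\beta,\qquad m(p)=c_Hp^\beta/\sin\pi H .
\end{equation}
For mfBm, $f(\omega)=1+c_H|\omega|^\beta$.

An input $u$ on $[0,T]$ is represented by the element $v\in L_T$ such that $\int_0^Th^\top u\,dt=\langle h,v\rangle$ for all step functions $h$ on $[0,T]$. Every $v\in L_T$ defines an input in the integrated form $\int_0^tu\,ds$, and $\|v\|$ is the Cameron--Martin norm of this path. The part of the input applied up to time $t$ is represented by $\Pi_tv$. We set
\begin{equation}\label{UT}
\U_T=\{v\in L_T:\ \|v\|^2\le T\}.
\end{equation}
For fBm and mfBm, the fundamental martingale $M$ spans the same Gaussian space as $\xi$ on $[0,T]$ (see \cite{KLB02,CCK16}). Then $v$ corresponds to the random variable $\int_0^Tv(t)\,dM_t$, where $v(t)$ is the transformed control of \cite{CL20,CZ21}, and $\|v\|^2=\int_0^Tv(t)^2d\langle M\rangle_t$. So \eqref{UT} is the energy constraint used there.

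For a real, proper, stable rational matrix $F(p)=F_0+\int_0^\infty e^{-ps}F_1(s)\,ds$, define
$$
F^\sharp h(t)=F_0^\top h(t)+\int_0^\infty F_1(s)^\top h(t+s)\,ds\quad(t\ge0),\qquad F^\sharp h(t)=0\quad(t<0).
$$
By Lemma \ref{l:op}, $F^\sharp$ extends to a bounded operator on $L_\infty$ that preserves every $L_T$. We denote its adjoint by the bold letter $\mathbf F$, so that $\Pi_T\mathbf F=\Pi_T\mathbf F\Pi_T$. By Fubini's theorem, \eqref{model} becomes
$$
\int h^\top dY=\langle h,\mathbf F_\vt v\rangle+\int (N_\vt^\sharp h)^\top d\xi,\qquad h\in L_T .
$$

\subsection{Fisher information}

The observation is thus Gaussian, with mean $\Pi_T\mathbf F_\vt v$ and covariance operator $\Sigma_T=\Pi_T\mathbf N_\vt N_\vt^\sharp$ on $L_T$. By Lemmas \ref{l:op} and \ref{l:tr}, $\Sigma_T$ is boundedly invertible and its derivatives in $\vt$ are Hilbert--Schmidt. With $G_i=\partial_iF_\vt$, the usual formula for Gaussian families gives $\I_T(\vt,v)=\I^0_T+Q_T(v)$, where
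\begin{equation}\label{fisher}
(\I_T^0)_{ij}=\tfrac12\tr\big(\Sigma_T^{-1}\partial_i\Sigma_T\,\Sigma_T^{-1}\partial_j\Sigma_T\big),\qquad
Q_T(v)_{ij}=\langle\Pi_T\mathbf G_iv,\Sigma_T^{-1}\Pi_T\mathbf G_jv\rangle .
\end{equation}
Write $Q=Q_\infty$, and $\Psi=N_\vt N_\vt^*$ on the imaginary axis. The classical set of information matrices is
$$
\M_0=\operatorname{conv}\Big\{\re\big[b^*(G_i^*\Psi^{-1}G_j)(i\omega)\,b\big]_{i,j\le d}:\ \omega\in\mathbb R,\ b\text{ complex},\ |b|\le1\Big\}.
$$
It is compact because $G_i(\infty)=0$. The set that governs our problem is
$$
\M=\big\{Q(v)+(1-\|v\|^2)M_0:\ v\in L_\infty,\ \|v\|\le1,\ M_0\in\M_0\big\}.
$$
The first term comes from the input $\sqrt T\,\Pi_Tv$, whose shape does not depend on $T$. We call it an \emph{initial burst}. The second comes from finitely many narrow band signals placed far from the origin.

\begin{thm}\label{t:set}
Assume (A1) and (A2), and fix $\vt$. As $T\to\infty$:
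\begin{itemize}
\item[(i)] $\I_T^0/T\to\I^0$, where $\I^0_{ij}=\frac1{4\pi}\int_{\mathbb R}\tr(\Psi^{-1}\partial_i\Psi\,\Psi^{-1}\partial_j\Psi)\,d\omega$.
\item[(ii)] $\M$ is compact. For every continuous nondecreasing real function $\mathcal C$ of nonnegative definite matrices,
$$
\sup_{v\in\U_T}\mathcal C\big(\I_T(\vt,v)/T\big)\longrightarrow\max_{M\in\M}\mathcal C(\I^0+M).
$$
\item[(iii)] If $v_T\in\U_T$ and $\|\Pi_tv_T\|^2=o(T)$ for each fixed $t$, then every limit point of $Q_T(v_T)/T$ is dominated by an element of $\M_0$.
\end{itemize}
\end{thm}

Part (i) is Whittle's formula. For first order fractional and mixed models see \cite{BK10,CK19,C25}.

\subsection{Optimal input}

\subsubsection{The exact value}

For a strictly proper stable $G\neq0$ and for $N$ as in (A2), define
$$
\nu=\nu(G,N)=\sup_{h\in L_\infty\setminus\{0\}}\frac{\|G^\sharp h\|^2}{\|N^\sharp h\|^2}=\|G^\sharp\Sigma_\infty^{-1}\mathbf G\|,\qquad
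\nu_0=\max_{\omega}\|(G^*\Psi^{-1}G)(i\omega)\| .
$$
If $d=1$ and $G=\partial F_\vt$, then $\nu=\max\M\ge\max\M_0=\nu_0$, and Theorem \ref{t:set} gives
$$
\lim_{T\to\infty}\mathcal J_T(\vt)/T=\I^0+\nu .
$$
Every pair $(G,N)$ arises in this way, from the model $F_\vt=\vt G$. If $d>1$ and $\Omega=\sum_kx_kx_k^\top$, then $\max_{M\in\M}\tr(\Omega M)$ is again such a number $\nu$: stack the matrices $\sum_ix_{ki}G_i$, and repeat $N$ along a block diagonal.

Choose a realization, with matrices in general different from those of \eqref{model},
$$
G(p)=C(p-A)^{-1}B,\qquad N(p)=D+C(p-A)^{-1}S,
$$
where $A$ is stable and $(C,A)$ is observable. For $0<\lambda<1/\nu_0$, the matrix $\Psi-\lambda GG^*$ is positive definite on the imaginary axis and at infinity. By the spectral factorization theorem \cite[Theorem 13.19]{ZDG96}, there is then a unique symmetric $P$ such that
\begin{equation}\label{ric}
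AP+PA^\top+SS^\top-\lambda BB^\top=KK^\top,\qquad K=PC^\top+SD^\top,
\end{equation}
and $A_\lambda=A-KC$ is stable. The pair $(C,A_\lambda)$ is observable, so
$$
\Ob=\int_0^\infty e^{A_\lambda^\top t}C^\top Ce^{A_\lambda t}\,dt
$$
is invertible. With $\operatorname{Sym}$ denoting the symmetric part, put
$$
Z=\phi(-A_\lambda)^\top(I-\Ob P),\qquad
\Lambda(\lambda)=Z^\top\Ob^{-1}Z+\operatorname{Sym}\big[(I-P\Ob)\,m(-A_\lambda)\,P\big].
$$

\begin{thm}\label{t:main}
Assume (A1), and let $(G,N)$ be as above.
\begin{itemize}
\item[(i)] For $0<\lambda<1/\nu_0$, we have $\lambda\nu\le1$ if and only if $\Lambda(\lambda)\succeq0$. Hence
$$
1/\nu=\sup\{\lambda\in(0,1/\nu_0):\ \Lambda(\lambda)\succeq0\}.
$$
\item[(ii)] Suppose $\nu>\nu_0$ and take $\lambda=1/\nu$. Let $\mathcal V\subset L_\infty$ be the space of inputs given by
\begin{equation}\label{burst}
\hat v(p)=B^\top(p+A_\lambda^\top)^{-1}\Big[I-C^\top C(p-A_\lambda)^{-1}\Big(P+\frac{\Ob^{-1}Z}{\phi(p)}\Big)\Big]x,\qquad x\in\ker\Lambda(\lambda).
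\end{equation}
Then $\mathcal V\ne\{0\}$. In the scalar problem associated with $(G,N)$, inputs $v_T\in\U_T$ satisfy $Q_T(v_T)/T\to\nu$ if and only if the distance from $v_T/\sqrt T$ to the unit sphere of $\mathcal V$ tends to zero.
\end{itemize}
\end{thm}

\subsubsection{Dependence on the noise}

Let $\rho$ be the supremum of $\langle h_-,h_+\rangle$ over step functions of norm one supported in $(-\infty,0]$ and $[0,\infty)$ respectively. For a given pair $(G,N)$, let $\nu^W$, $\nu^H$ and $\nu^{W,H}$ be the values of $\nu$ for Brownian motion, fBm and mfBm.

\begin{thm}\label{t:comp}
\begin{itemize}
\item[(i)] For every noise satisfying (A1) and every pair $(G,N)$,
$$
\nu^W\le\nu\le\frac{\nu^W}{1-\rho^2}.
$$
For each such noise, the supremum of $\nu/\nu^W$ over all pairs equals $(1-\rho^2)^{-1}\in[1,\infty]$. In particular, $\nu=\nu^W$ for all systems only if $\xi$ is a multiple of Brownian motion.
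\item[(ii)] For fBm and mfBm, $\rho=|\cos\pi H|$. For every pair, $\nu^{W,H}\le\nu^H=\nu^{1-H}$, and $\nu^H$ is nondecreasing in $|H-1/2|$.
\end{itemize}
\end{thm}

\subsubsection{Examples}

Put $\mathcal E(k)=\log\big(m(k)/\phi(k)^2\big)$ for $k>0$.

\begin{thm}\label{t:ou}
In model \eqref{ou}, with any noise satisfying (A1),
$$
\lim_{T\to\infty}\frac{\mathcal J_T(\vt)}T=\frac1{2\vt}+\frac1{\vt^2-\kappa^2},\qquad
\kappa=\sup\{k>0:\ k<\vt\tanh(\mathcal E(k)/2)\},
$$
where $\sup\emptyset=0$.
\begin{itemize}
\item[(i)] For fBm the limit is $\dfrac1{2\vt}+\dfrac{(1+\sin\pi H)^2}{4\vt^2\sin\pi H}$.
\item[(ii)] For mfBm with $H\ne1/2$, we have $\kappa=0$ if and only if $H<1/4$ and $\vt\le c_H^{-1/\beta}|\sin(\pi/\beta)|$.
\end{itemize}
\end{thm}

The next examples involve partial observation or several parameters.

\begin{prop}\label{p:ex}
\begin{itemize}
\item[(i)] Let $dX_t=(-\vt X_t+u)\,dt+d\xi^1_t$ and $dY_t=\mu X_t\,dt+d\xi^2_t$, with $\mu\ne0$ known. Then $\nu^W=\nu_0=\mu^2/(\vt^2(\vt^2+\mu^2))$. But $\nu>\nu_0$ for fBm with $H\ne1/2$ and for mfBm with $H>1/2$.
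\item[(ii)] Among systems with independent Brownian state and observation noises, $\nu^W/\nu_0$ is unbounded.
\item[(iii)] Let $dX_t=(-X_t+\vt_1u_1+\vt_2u_2)\,dt$ and $dY_t=X_t\,dt+dB_t^H$, with $H\ne1/2$. Then $\M$ is not convex.
\end{itemize}
\end{prop}

\subsection{Asymptotic efficiency}

\begin{thm}\label{t:eff}
Assume (A1), (A2) and $\rho<1$. Let $\K$ be a compact box with nonempty interior in the parameter set. Suppose that $\vt\mapsto F_\vt$ is one-to-one on $\K$, and that the functions $G_1,\dots,G_d$ are linearly independent for each $\vt\in\K$. Then there are randomized two-stage inputs, which belong to $\U_T$ for every outcome, and estimators $\overline\vt_T$ such that \eqref{eff} holds. Moreover, for each $\vt\in\K$,
$$
T\,\mathcal R_T(\vt)\longrightarrow\min_{M\in\M}\tr(\I^0+M)^{-1}.
$$
\end{thm}

\section{Proofs of Main Results}

For a bounded real rational matrix function $\Xi$ on the imaginary axis, $[\Xi]_T$ denotes multiplication by $\Xi$ compressed to $L_T$. We write $\approx$ for equality up to an operator whose rank and norm are bounded uniformly in $T\le\infty$.

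\subsection{Proof of Theorem \ref{t:set}}

By Lemma \ref{l:op}, $\Sigma_T\approx[\Psi]_T$ and $\partial_i\Sigma_T\approx[\partial_i\Psi]_T$. Since $\Sigma_T[\Psi^{-1}]_T\approx I$ and $\Sigma_T^{-1}$ is uniformly bounded, we also have $\Sigma_T^{-1}\approx[\Psi^{-1}]_T$.

Put $\Xi=\Psi^{-1}\partial_i\Psi\Psi^{-1}\partial_j\Psi$. It is $O(\omega^{-2})$, because $D$ does not depend on $\vt$. With $k_T$ from Lemma \ref{l:tr},
$$
2(\I_T^0)_{ij}=\tr[\Xi]_T+O(1)=\frac1{2\pi}\int(\tr\Xi)\,k_Tf\,d\omega+O(1),
$$
and that lemma gives (i).

For $x\in\mathbb R^d$ and $v\in L_\infty$,
$$
x^\top Q_T(v)x=\sup_{h\in L_T\setminus\{0\}}\frac{\langle h,\sum_ix_i\mathbf G_iv\rangle^2}{\|N^\sharp h\|^2}.
$$
So $Q_T(\Pi_Tv)=Q_T(v)$ increases to $Q(v)$. Together with (i), this proves (ii) with $\M$ replaced by the closure $\M'$ of the bounded set $\{Q(v):\|v\|\le1\}$. We show that $\M'=\M$.

We have $G_i^\sharp\Sigma_\infty^{-1}\mathbf G_j\approx[G_i^*\Psi^{-1}G_j]_\infty$. Hence, if $w_n\to0$ weakly in $L_\infty$,
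\begin{equation}\label{split}
Q(v+w_n)=Q(v)+Q^{\rm s}(w_n)+o(1),\qquad
Q^{\rm s}(w)_{ij}=\frac1{2\pi}\int\re\big[\hat w^*G_i^*\Psi^{-1}G_j\hat w\big]f\,d\omega .
\end{equation}
Also $\|v+w_n\|^2=\|v\|^2+\|w_n\|^2+o(1)$ and $Q^{\rm s}(w)\in\|w\|^2\M_0$. Since $\M_0$ is convex and contains $0$, weak compactness of the unit ball gives $\M'\subset\M$. The case $v=0$ gives (iii), because the assumption there implies that $v_T/\sqrt T\to0$ weakly.

Conversely, let $M_0\in\M_0$. Concentrating $\hat w$ near finitely many frequencies $\pm\omega$, we find a real $w\in L^2(f)$ with $\|w\|<1$ and $Q^{\rm s}(w)$ as close to $M_0$ as we wish. By density we may take $w$ to be a step function on $\mathbb R$. Its translates $w(\cdot-n)$ lie in $L_\infty$ for large $n$, have the same $Q^{\rm s}$, and tend weakly to zero by the Riemann--Lebesgue lemma. Apply \eqref{split} with $w_n=(1-\|v\|^2)^{1/2}w(\cdot-n)$. This gives $\M\subset\M'$. \qed

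\subsection{Proof of Theorem \ref{t:main}}

Put $q(h)=\|N^\sharp h\|^2-\lambda\|G^\sharp h\|^2$, so that $\lambda\nu\le1$ if and only if $q\ge0$. We reduce $q$ to a finite dimensional form.

\emph{Step 1: completing the square.} Let $h$ be a step function on $[0,\infty)$. For $t\ge0$ put
$$
z(t)=\int_0^\infty e^{A^\top s}C^\top h(t+s)\,ds,\qquad x=z(0),\qquad w=h+K^\top z,\qquad e(t)=Ce^{A_\lambda t}.
$$
Then $G^\sharp h=B^\top z$ and $N^\sharp h=D^\top h+S^\top z$. On $(0,\infty)$,
\begin{equation}\label{ode}
-z'=A^\top z+C^\top h=A_\lambda^\top z+C^\top w .
\end{equation}
Since $A_\lambda$ is stable, $x=\int_0^\infty e^\top w\,dt$. Expanding the squares and using \eqref{ric},
$$
\|w\|^2-q(h)=2\langle C^\top h,Pz\rangle+\langle z,(AP+PA^\top)z\rangle=-2\langle z',Pz\rangle .
$$

\emph{Step 2: the boundary term.} The transform of $z'$ is $i\omega\hat z-x$, and $\hat z^*P\hat z$ is real. Therefore
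$$
-2\langle z',Pz\rangle=\frac1\pi\int x^\top P\,\re\hat z(i\omega)\,f(\omega)\,d\omega .
$$
By \eqref{ode}, $\hat z=R(C^\top\hat w-x)$ with $R=(-i\omega-A_\lambda^\top)^{-1}$. We have $RC^\top=\hat e^*$ and $\frac1\pi\int(\re R)f\,d\omega=m(-A_\lambda)^\top$, where the real part is taken entrywise. Hence
$$
q(h)=\|w\|^2-2\langle ePx,w\rangle+x^\top m(-A_\lambda)Px .
$$
The Lyapunov equation $A_\lambda^\top\Ob+\Ob A_\lambda=-C^\top C$ gives $\hat e^*\hat e=\Ob R^*+R\Ob$. So $\|ey\|^2=y^\top\Ob\,m(-A_\lambda)y$ for every real vector $y$. With $g=w-ePx$ we obtain
\begin{equation}\label{q1}
q(h)=\|g\|^2+x^\top(I-P\Ob)m(-A_\lambda)Px,\qquad \int_0^\infty e^\top g\,dt=(I-\Ob P)x .
\end{equation}
By Lemma \ref{l:op} all terms are continuous in $h$, so \eqref{q1} holds on $L_\infty$.

The map $h\mapsto w$ is $(I+C(p-A)^{-1}K)^\sharp$. It is invertible, with inverse $(I-C(p-A_\lambda)^{-1}K)^\sharp$. If a pair $(x,g)$ satisfies the linear relation in \eqref{q1}, then $w=g+ePx$ satisfies $\int e^\top w\,dt=x$. Thus every such pair comes from exactly one $h\in L_\infty$.

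\emph{Step 3: minimizing over $g$.} Let $\tilde g\in L^2(0,\infty)$ have Laplace transform $\phi\hat g$. By Lemma \ref{l:op}(a), $g\mapsto\tilde g$ is unitary. By \eqref{eval}, the linear relation in \eqref{q1} reads $\int e^\top\tilde g\,dt=Zx$. So the projection of $\tilde g$ onto the span of the columns of $e$ in $L^2(0,\infty)$ is $e\Ob^{-1}Zx$. By Pythagoras' theorem,
\begin{equation}\label{q2}
q(h)=\|\tilde g-e\Ob^{-1}Zx\|_{L^2(0,\infty)}^2+x^\top\Lambda(\lambda)x .
\end{equation}
For every $x$, the first term vanishes for exactly one $h$ with $z(0)=x$. This proves the equivalence in (i). The formula for $1/\nu$ follows, since $\nu_0\le\nu<\infty$.

\emph{Step 4: optimal inputs.} Let $\nu>\nu_0$ and $\lambda=1/\nu$. The equation $G^\sharp\Sigma_\infty^{-1}\mathbf Gv=\nu v$ holds exactly when $v=G^\sharp h$ for some $h$ with $(\Sigma_\infty-\lambda\mathbf GG^\sharp)h=0$. As $q\ge0$, the last condition means $q(h)=0$. By \eqref{q2}, this is equivalent to
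$$
x\in\ker\Lambda(\lambda),\qquad \hat w(p)=C(p-A_\lambda)^{-1}\big(P+\Ob^{-1}Z/\phi(p)\big)x .
$$
Substitution into $\hat v=B^\top\hat z=B^\top(p+A_\lambda^\top)^{-1}(x-C^\top\hat w)$ gives \eqref{burst}. Thus $\mathcal V=\{v:Q(v)=\nu\|v\|^2\}$.

Suppose $Q_T(v_T)/T\to\nu$. Such inputs exist by Theorem \ref{t:set}, and they satisfy $Q(v_T/\sqrt T)\to\nu$. If $v$ is a weak limit point of $v_T/\sqrt T$, then \eqref{split} gives
$$
\nu\le Q(v)+(1-\|v\|^2)\nu_0\le\nu\|v\|^2+(1-\|v\|^2)\nu_0 .
$$
So $\|v\|=1$, the convergence to $v$ is strong, and $v\in\mathcal V$. Conversely, the forms $Q_T$ are uniformly bounded and converge pointwise. They therefore converge to $\nu$ uniformly on the compact unit sphere of $\mathcal V$, which gives the other implication. \qed

\subsection{Proof of Theorem \ref{t:comp}}

\emph{Comparison of noises.} For $p>0$ let $e_p(t)=e^{-pt}1_{t\ge0}$. Then $F^\sharp(e_px)=e_pF(p)^\top x$, and partial fractions give $\langle e_p,e_q\rangle=(m(p)+m(q))/(2(p+q))$. The $e_p$ are total in $L_\infty$. Hence $\nu\le\gamma$ if and only if the kernel
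\begin{equation}\label{pick}
\frac{m(p)+m(q)}{p+q}\,\big(\gamma N(p)N(q)^\top-G(p)G(q)^\top\big),\qquad p,q>0,
\end{equation}
is nonnegative definite. By Schur's product theorem, two noises satisfy $\nu_1\le\nu_2$ for all systems whenever the kernel
$$
\frac{m_1(p)+m_1(q)}{m_2(p)+m_2(q)}
$$
is nonnegative definite. The kernel $1/(s+t)$ on $(0,\infty)$ has this property. Taking $m_1=1$ gives $\nu^W\le\nu$, and taking $m_1=1+m_2$ gives $\nu^{W,H}\le\nu^H$.

The kernel $(s^a+t^a)/(s+t)$ is nonnegative definite for $|a|\le1$. Indeed, for $|a|<1$ it is a multiple of $\langle e_s,e_t\rangle$ for an fBm, and for $a=\pm1$ it has rank one. Taking $s=p^\beta$ and $t=q^\beta$ shows that $\nu^{H'}\le\nu^H$ whenever $|1-2H'|\le|1-2H|$. This gives the symmetry and the monotonicity.

\emph{Upper bound.} Let $g$ be an integrable function of bounded variation on $\mathbb R$, and let $g_+=g1_{[0,\infty)}$. The definition of $\rho$ gives
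\begin{equation}\label{cut}
(1-\rho^2)\|g_+\|^2\le\|g\|^2,
\end{equation}
and the constant is optimal already for step functions.

For Brownian noise, $\mathbf G$ and $\mathbf N$ are the operators of multiplication by $G$ and $N$ on the Hardy space, and $\mathbf G\mathbf G^*\preceq\nu^W\mathbf N\mathbf N^*$. Leech's theorem \cite{L14} says that this inequality implies $G=NU$ with $U$ analytic and $\sup_{\re p>0}\|U(p)\|^2\le\nu^W$. For rational data, $U$ can be chosen rational \cite{FHK14}. We make it real by averaging it with $\overline{U(\bar p)}$.

Now return to the given noise. The function $U^\sharp g$ is the restriction to $t\ge0$ of the function with transform $U^*\hat g$. Hence, by \eqref{cut},
$$
(1-\rho^2)\|G^\sharp h\|^2=(1-\rho^2)\|U^\sharp N^\sharp h\|^2\le\nu^W\|N^\sharp h\|^2 .
$$

\emph{Sharpness.} Let $g$ be a step function supported in $[-a,a]$, and let $h=g(\cdot-a)$. Take $N=1$ and $G_n(p)=(1+ap/n)^{-n}$, so that $\nu^W=1$. This $G_n$ is the Laplace transform of a probability law that concentrates at $a$ as $n\to\infty$. Thus $G_n^\sharp h\to g_+$ in $L^1$ with bounded total variations, and so in $L_\infty$ by Lemma \ref{l:op}(a). It follows that $\liminf_n\nu(G_n,1)\ge\|g_+\|^2/\|g\|^2$. The supremum of this ratio is $(1-\rho^2)^{-1}$. Finally, $\rho=0$ means that the increments are independent.

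\emph{The value of $\rho$.} For fBm, \eqref{fbm} gives $f(\omega)/\phi(i\omega)^2=\sin\pi H-i\operatorname{sign}(\omega)\cos\pi H$. Let $a,b\in L^2(0,\infty)$ be the images of $h_+$ and $h_-(-\,\cdot)$ under the unitary map of Lemma \ref{l:op}(a). Since $\int\hat a\hat b\,d\omega=0$,
$$
\langle h_-,h_+\rangle=\frac1{2\pi}\int\hat a\,\hat b\,\frac f{\phi^2}\,d\omega=-\frac{\cos\pi H}\pi\int_0^\infty\!\!\int_0^\infty\frac{a(s)b(t)}{s+t}\,ds\,dt .
$$
The sharp constant in Hilbert's inequality is $\pi$, so $\rho=|\cos\pi H|$. Adding an independent Brownian motion leaves this covariance unchanged and increases the norms. For $H\ne1/2$, rescaling time makes the increase negligible. So mfBm has the same $\rho$. \qed

\subsection{Proof of Theorem \ref{t:ou}}

With $Y_t=X_t+\int_0^tX_s\,ds$, we have $F_\vt=N_\vt=(p+1)/(p+\vt)$. Theorem \ref{t:set}(i) gives $\I^0=1/(2\vt)$. Since $\partial F_\vt=-N_\vt/(p+\vt)$ and $N_\vt^\sharp$ is invertible, $\nu=\nu((p+\vt)^{-1},1)$.

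Take $A=-\vt$, $B=C=D=1$, $S=0$ and $\lambda=\vt^2-k^2$ with $0<k<\vt$. Then $P=k-\vt$, $A_\lambda=-k$, $\Ob=1/(2k)$ and
$$
\Lambda(\lambda)=\frac{\vt+k}{2k}\big[(\vt+k)\phi(k)^2-(\vt-k)m(k)\big].
$$
This is negative exactly when $k<\vt\tanh(\mathcal E(k)/2)$. By Theorem \ref{t:main}(i), these $k$ form the interval $(0,\kappa)$, and $\nu=1/(\vt^2-\kappa^2)$. For fBm, $\mathcal E=-\log\sin\pi H$. So $\kappa=\vt\delta_H$, which gives (i).

For mfBm we compute $l=\lim_{k\to0}\mathcal E(k)/k$. If $H>1/2$, the substitution $\omega=ks$ and monotone convergence give $\mathcal E(k)\to-\log\sin\pi H>0$, so $l=\infty$. If $H<1/2$, then $m(k)\to1$. With $\psi(y)=y-1-\log y\ge0$,
$$
\frac{\mathcal E(k)}k=\frac1\pi\int\frac{\psi(f/m(k))}{k^2+\omega^2}\,d\omega\le\frac1\pi\int\frac{\psi(f)}{k^2+\omega^2}\,d\omega,
$$
where the inequality is $\log m\le m-1$. By Fatou's lemma, $l=\frac1\pi\int\psi(f)\omega^{-2}d\omega$. This integral diverges at $0$ when $H\ge1/4$. When $H<1/4$, integration by parts and the substitution $y=c_H\omega^\beta$ give
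$$
l=\frac{2c_H^{1/\beta}}\pi\int_0^\infty\frac{y^{1-1/\beta}}{1+y}\,dy=\frac{2c_H^{1/\beta}}{|\sin(\pi/\beta)|}.
$$
The inequality defining $\kappa$ holds on an initial interval. Hence $\kappa>0$ if $\vt l>2$, and $\kappa=0$ if $\vt l<2$. The set of $\vt$ with $\kappa>0$ is open, so $\kappa=0$ also when $\vt l=2$. \qed

\subsection{Proof of Proposition \ref{p:ex}}

(i) With $r(p)=1/(p+\vt)$, we have $G=-\mu r^2$ and $N=(\mu r,1)$. The maximum defining $\nu_0$ is attained at $\omega=0$ and has the stated value. For Brownian noise, $\|r^\sharp\|=1/\vt$. Thus $\|G^\sharp h\|^2\le\mu^2\vt^{-2}\|r^\sharp h\|^2$ and $\|N^\sharp h\|^2\ge(\mu^2+\vt^2)\|r^\sharp h\|^2$, so $\nu^W=\nu_0$.

As $p,q\to0$,
$$
\nu_0N(p)N(q)^\top-G(p)G(q)=\tau(p+q)+O(p^2+q^2),\qquad\tau=\mu^2\vt^{-3}(2\vt^{-2}-\nu_0)>0 .
$$
For the noises in question, $m(2p)/m(p)\to2^\beta\ne1$. Evaluate \eqref{pick} with $\gamma=\nu_0$ at the two points $p$ and $2p$, and divide by $m(p)$. The determinant of the resulting matrix tends to $-\tau^2(1-2^\beta)^2<0$. Hence $\nu>\nu_0$.

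(ii) Take $G=1/(p+1)$ and $N=(a(p-1)/(p+1)^2,\,1)$. Then $\nu_0=1/(1+a^2)$, while the test function $e_1$ gives $\nu^W\ge1/4$.

(iii) Let $r=1/(p+1)$ and $\nu=\nu(r,1)$. By Theorems \ref{t:ou} and \ref{t:main}, $\nu>1$, and $\|\mathbf rv\|^2=\nu\|v\|^2$ holds only on a line $\mathbb Rv_*$. Here $Q(v)_{ij}=\langle\mathbf rv_i,\mathbf rv_j\rangle$, and elements of $\M_0$ have trace at most $1$. So the elements of $\M$ with trace $\nu$ are exactly the matrices $\nu xx^\top$ with $|x|=1$. These do not form a convex set. \qed

\subsection{Proof of Theorem \ref{t:eff}}

The limit of $T\mathcal R_T$ is Theorem \ref{t:set}(ii) with $\mathcal C(M)=1/\tr M^{-1}$, set equal to $0$ for singular $M$. We now prove \eqref{eff}. Let $T\ge1$.

\emph{Uniform bounds.} By Lemmas \ref{l:op} and \ref{l:tr}, uniformly on $\K$ and for $1\le|\alpha|\le4$,
\begin{equation}\label{unif}
c^{-1}I\preceq\Sigma_T\preceq cI,\qquad \|\partial^\alpha\mathbf F\|+\|\partial^\alpha\Sigma_T\|\le c,\qquad\|\partial^\alpha\Sigma_T\|_{HS}\le c\sqrt T .
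\end{equation}
So $\I_T(\vt,v)/T$ is bounded and Lipschitz in $\vt$, uniformly in $T$ and $v\in\U_T$. Together with Lemma \ref{l:pilot}(b) for $\delta=1$, this shows that $T\mathcal R_T$ is bounded above and below on $\K$. In particular, nearly optimal inputs have $\I_T\succeq c'TI$. For them, a change of size $O(\eps T)$ in $\I_T$ multiplies $\tr\I_T^{-1}$ by $1+O(\eps)$. Hence $\mathcal R_T(\vt)=(1+O(\eps))\mathcal R_T(\theta)$ when $|\vt-\theta|\le2\eps$.

\emph{A finite family of inputs.} Fix a small $\eps>0$. By Lemma \ref{l:pilot}, choose $\delta\le1$ with $\|\mathbf G_i\Pi_\delta\|\le\eps$ on $\K$ for all $i$, and take the corresponding $v^0$ and $V_0$. Let $\theta_1,\dots,\theta_J$ be an $\eps$-net of $\K$. Choose $w_j$ in the unit ball of $L_T$ with $\tr\I_T(\theta_j,\sqrt Tw_j)^{-1}\le(1+\eps)\mathcal R_T(\theta_j)$, and put
$$
v_j=\sqrt T\,\big(\eps v^0+(1-\eps)(w_j-\Pi_\delta w_j)\big)\in\U_T .
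$$
All these inputs coincide on $[0,\delta]$, because $\Pi_\delta v_j=\eps\sqrt Tv^0$. Also $\|\mathbf G_i(v_j/\sqrt T-w_j)\|=O(\eps)$. By \eqref{fisher} and the preceding paragraph,
\begin{equation}\label{near}
1\le\frac{\tr\I_T(\vt,v_j)^{-1}}{\mathcal R_T(\vt)}\le1+c\eps\qquad\text{if }|\vt-\theta_j|\le2\eps,
\end{equation}
with $c$ independent of $\eps$ and $T$.

For a finite dimensional $V$ with $V_0\subset V\subset L_T$, let $\ell_j$ and $I_j$ be the log-likelihood and the information of $(\int h^\top dY)_{h\in V}$ under the input $v_j$. As $V$ increases to $L_T$, the matrices $I_j$ increase to $\I_T(\cdot,v_j)$. By Dini's theorem we can fix $V$ so that the difference has norm at most $1$ on $\K$, for all $j$. Since $V\supset V_0$, we have $I_j\succeq c_\eps TI$ on all of $\K$.

\emph{The procedure.} Apply the common input on $[0,\delta]$. The observations indexed by $V_0$ form the vector $\eps\sqrt T\,\Pi_{V_0}\mathbf F_\vt v^0+\zeta$, where $\zeta$ is Gaussian with bounded covariance. Let $\tilde\vt\in\K$ be a least squares estimator based on this vector. By Lemma \ref{l:pilot}(b), $|\tilde\vt-\vt|\le c_\eps'|\zeta|/\sqrt T$.

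Draw $\eta$ uniformly from $[\eps,2\eps]$, independently of $\xi$. Let $j(\theta)$ be the first index with $|\theta-\theta_j|\le\eta$. After time $\delta$, continue with the input $v_{j(\tilde\vt)}$, and put
$$
\overline\vt_T=\overline\vt^{\,(j(\tilde\vt))},\qquad\text{where}\qquad\overline\vt^{\,(j)}=\tilde\vt+I_j(\tilde\vt)^{-1}\nabla\ell_j(\tilde\vt).
$$

\emph{Its risk.} Realize the $J$ experiments with deterministic inputs $v_j$ on the same noise path. They share the same $\tilde\vt$. By \eqref{unif} and Lemma \ref{l:step}, for fixed $\eps$ and uniformly in $j$ and $\vt$,
$$
\E_\vt|\overline\vt^{\,(j)}-\vt|^2=\tr\I_T(\vt,v_j)^{-1}+O(T^{-3/2}),\qquad\E_\vt|\overline\vt^{\,(j)}-\vt|^4=O(T^{-2}).
$$
If $j(\tilde\vt)\ne j(\vt)$, then $\eta$ lies between $|\vt-\theta_j|$ and $|\tilde\vt-\theta_j|$ for some $j$. This has probability at most $J\,\E_\vt|\tilde\vt-\vt|/\eps=O(T^{-1/2})$. By the Cauchy--Schwarz inequality,
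$$
\E_\vt|\overline\vt_T-\vt|^2=\E_\vt|\overline\vt^{\,(j(\vt))}-\vt|^2+O(T^{-5/4}).
$$
The index $j(\vt)$ is independent of the noise and satisfies the condition in \eqref{near}. So the upper limit of the left side of \eqref{eff} is at most $c\eps$. Letting $\eps=\eps_T\to0$ slowly enough completes the proof. \qed

\section{Appendix}

\begin{lem}\label{l:op}
Assume (A1).
\begin{itemize}
\item[(a)] Convergence in $L^1$ with bounded total variations implies convergence in $\|\cdot\|$. Define $\tilde h$ as the function with Laplace transform $\phi\hat h$. Then $h\mapsto\tilde h$ extends to a unitary map from $L_\infty$ onto $L^2(0,\infty)$. The exponentials $e_q$, $q>0$, are total in $L_\infty$, and step functions on $\mathbb R$ are dense in $L^2(f)$.
\item[(b)] Let $F=F_0+C(p-A)^{-1}B$ with $A$ stable. Then $F^\sharp$ is bounded, depends smoothly on the coefficients, and preserves each $L_T$. It equals multiplication by $F(i\omega)^*$ plus an operator of rank at most $\dim A$. Also $(FG)^\sharp=G^\sharp F^\sharp$.
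\item[(c)] $[\Xi_1]_T[\Xi_2]_T\approx[\Xi_1\Xi_2]_T$ for bounded real rational $\Xi_1,\Xi_2$.
\item[(d)] Under (A2), $\Sigma_T\succeq cI$ with $c>0$ independent of $T\le\infty$, locally uniformly in $\vt$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The first claim follows from $|\hat h(i\omega)|\le\min(\|h\|_{L^1},\operatorname{Var}(h)/|\omega|)$ and dominated convergence. In particular, integrable functions of bounded variation supported in $[0,T]$ belong to $L_T$.

The function $\phi/(1+p)$ is outer in the Hardy space $\mathbb H^2$ of the right half plane. For a step function $h$ on $[0,\infty)$, the function $(1+p)\hat h$ is bounded there. So $h\mapsto\phi\hat h$ is an isometry into $\mathbb H^2$. Differentiating in $q$ shows that the closed span of the functions $\phi\hat e_q=\phi/(p+q)$ contains $\phi/(1+p)^k$ for all $k\ge1$. These are total in $\mathbb H^2$ by Beurling's theorem. The last claim follows by translation to the left.

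(b) We have $F^\sharp h=F_0^\top h+B^\top z$, where $z(t)=\int_0^\infty e^{A^\top s}C^\top h(t+s)\,ds$, and
$$
\hat z(i\omega)=(-i\omega-A^\top)^{-1}\big(C^\top\hat h(i\omega)-z(0)\big).
$$
For each coordinate $h_j$, we have $\int_0^\infty e^{A^\top t}h_j(t)\,dt=\hat h_j(-A^\top)$. The functional calculus therefore gives
\begin{equation}\label{eval}
\int_0^\infty e^{A^\top t}C^\top\tilde h(t)\,dt=\phi(-A)^\top\int_0^\infty e^{A^\top t}C^\top h(t)\,dt .
\end{equation}
As $\phi$ has no zeros, $h\mapsto z(0)$ is bounded and smooth in $(A,C)$. This gives the boundedness, the smoothness and the rank statement. If $h$ is a step function on $[0,T]$, then $z$ has bounded variation and vanishes after $T$, so $L_T$ is preserved. The product rule is clear on exponentials.

(c) It suffices to bound the rank of $(I-\Pi_T)\Xi\Pi_T$. By partial fractions, we may assume that $\Xi=F^*$ or $\Xi=F$ with $F$ stable. The first case follows from (b). In the second, the operator vanishes for $T=\infty$, and for $T<\infty$ the reflection $t\mapsto T-t$ reduces it to the first case.

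(d) The maximal minors of $N$ have no common zero in $\re p\ge0$ or at infinity. By B\'ezout's identity, $N$ has a proper stable rational right inverse $N_1$. Then $h=N_1^\sharp N^\sharp h$, which gives the bound. It is locally uniform by (b).
\end{proof}

The next lemma is an integrated form of the asymptotics of Christoffel functions; compare \cite{MNT91}. Let $(h_j)$ be an orthonormal basis of the scalar space $L_T$, obtained by orthogonalizing the step functions on the dyadic partitions of $[0,T]$. Put $k_T(\omega)=\sum_j|\hat h_j(i\omega)|^2$.

\begin{lem}\label{l:tr}
Under (A1), for a constant $c$,
$$
\frac1\pi\int\frac{k_Tf}{1+\omega^2}\,d\omega\le T+c,\qquad\text{and}\qquad\lim_{T\to\infty}\int\Big|\frac{k_Tf}T-1\Big|\frac{d\omega}{1+\omega^2}=0 .
$$
Consequently, if $F$ is strictly proper and stable, the restrictions to $L_T$ of $F^\sharp$ and of multiplication by $F$ have squared Hilbert--Schmidt norm $O(1+T)$, locally uniformly in the coefficients.
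\end{lem}

\begin{proof}
Let $V$ be the space of step functions on $[0,T]$ with mesh $s=2^{-n}T\le1$. Consider the multiplier
$$
\chi(\omega)=s\Big(1+2\sum_{k\ge1}e^{-ks}e^{-ik\omega s}\Big).
$$
For $h\in V$, the function $\chi h$ is a sum of right translates of $h$. Its restriction to $[0,T)$ defines a triangular map of $V$ with diagonal entries $s$, and hence with trace $T$. Its restriction to $[T,\infty)$ is
$$
\Big(\frac{2s}{e^s-1}\int_0^Te^{t-T}h(t)\,dt\Big)\,g,\qquad g=\sum_{k\ge0}e^{-ks}1_{[T+ks,\,T+(k+1)s)} .
$$
By reflection and \eqref{eval}, the coefficient is at most $\sqrt2\,\|h\|/\phi(1)$ in absolute value. The integral and the total variation of $g$ are at most $2$, so $\|g\|$ is bounded. Thus the compression of $\chi$ to $V$ has trace $T+O(1)$, uniformly in $n$ and $T$. Poisson's summation formula gives
$$
\re\chi(\omega)=\sum_{k\in\mathbb Z}\frac2{1+(\omega+2\pi k/s)^2}\ge\frac2{1+\omega^2}.
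$$
Letting $n\to\infty$ proves the inequality.

By the Cauchy--Schwarz inequality, $|\hat h(i\omega)|^2\le k_T(\omega)\|h\|^2$ for complex dyadic step functions. By approximation this holds for $h(t)=e^{i\omega t}1_{[0,T]}(t)$. For this $h$, we have $\hat h(i\omega)=T$, and $\|h\|^2/T$ is a Fej\'er mean of $f$, which tends to $f(\omega)>0$ for almost every $\omega$. So $\liminf k_Tf/T\ge1$ almost everywhere. By dominated convergence, the negative part of $k_Tf/T-1$ tends to zero in $L^1(d\omega/(1+\omega^2))$. The inequality already proved then forces the positive part to do the same. The last statement follows from that inequality and Lemma \ref{l:op}(b).
\end{proof}

\begin{lem}\label{l:pilot}
Under the assumptions of Theorem \ref{t:eff}:
\begin{itemize}
\item[(a)] $\sup_{\vt\in\K}\|\mathbf G_i\Pi_\delta\|\to0$ as $\delta\to0$.
\item[(b)] For each $\delta>0$ there are a unit input $v^0\in L_\delta$, a finite dimensional $V_0\subset L_\delta$ and $c>0$ such that $\|\Pi_{V_0}(\mathbf F_\theta-\mathbf F_{\theta'})v^0\|\ge c|\theta-\theta'|$ for all $\theta,\theta'\in\K$.
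\end{itemize}
\end{lem}

\begin{proof}
(a) Let $h\in\bigcap_{\delta>0}L_\delta$. Its translate by $-\delta$ belongs to the closed span of the past, and it tends to $h$ as $\delta\to0$. So $\|h\|^2\le\rho\|h\|^2$ and $h=0$. Hence $\Pi_\delta\to0$ strongly. The operator $\mathbf G_i$ differs from multiplication by $G_i$ by an operator of finite rank. So $\mathbf G_i\Pi_1$ is compact by Lemma \ref{l:tr}. It is also norm continuous in $\vt$, and (a) follows.

(b) Let the input have $r$ coordinates. Choose $0=t_1<\dots<t_r<t_{r+1}=\delta$ and put $u_a(t)=e^{t_a-t}1_{t>t_a}$. By \eqref{cut}, stationarity and \eqref{eval}, the functional $h\mapsto\int h^\top u\,dt$ is bounded on $L_\delta$. Let $v^0$ be its representative, normalized to have norm one.

Suppose that $F$ is strictly proper and stable and that $\Pi_\delta\mathbf Fv^0=0$. Then the response of $F$ to $u$ vanishes on $[0,\delta]$. On $(t_1,t_2)$ it equals the response of the first column of $F$ to $e^{-t}$, which is analytic in $t$. So the first column is zero. Repeating the argument on the successive intervals gives $F=0$.

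Consider the vectors $\Pi_\delta(\mathbf F_\theta-\mathbf F_{\theta'})v^0/|\theta-\theta'|$ for $\theta\ne\theta'$, together with the vectors $\Pi_\delta\sum_ix_i\mathbf G_i(\theta)v^0$ for $|x|=1$. They form a compact set. By the identifiability assumptions, it does not contain $0$. A finite dimensional projection approximates the identity uniformly on this set, which proves (b).
\end{proof}

\begin{lem}\label{l:step}
Let $y\sim\mathcal N(\mu_\vt,\Sigma_\vt)$, $\vt\in\K$, be a smooth finite dimensional family with log-likelihood $\ell$ and information $I(\vt)$, and let $T\ge1$. Suppose that $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $T\|I(\vt)^{-1}\|$ are at most $c$, and that for $1\le|\alpha|\le4$,
$$
\|\partial^\alpha\Sigma\|\le c,\qquad|\partial^\alpha\mu|+\|\partial^\alpha\Sigma\|_{HS}\le c\sqrt T .
$$
Let $\tilde\vt\in\K$ satisfy $\E_\vt|\tilde\vt-\vt|^s\le c_sT^{-s/2}$ for all $s\ge1$. Then $\overline\vt=\tilde\vt+I(\tilde\vt)^{-1}\nabla\ell(\tilde\vt)$ satisfies
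$$
\E_\vt|\overline\vt-\vt|^2=\tr I(\vt)^{-1}+O(T^{-3/2}),\qquad\E_\vt|\overline\vt-\vt|^4=O(T^{-2}),
$$
with constants independent of $\vt$ and of the dimension of $y$.
\end{lem}

\begin{proof}
All $O$-terms are meant in every $L^s(\mathbf P_\vt)$ with $s<\infty$. We have
$$
\partial_i\ell=\partial_i\mu^\top\Sigma^{-1}(y-\mu)+\tfrac12\tr\big[\Sigma^{-1}\partial_i\Sigma\,\Sigma^{-1}\big((y-\mu)(y-\mu)^\top-\Sigma\big)\big].
$$
Write $y=\mu_\vt+\zeta$, and note that $|\mu_\theta-\mu_\vt|+\|\Sigma_\theta-\Sigma_\vt\|_{HS}=O(\sqrt T)$. Each derivative of $\ell$ of order one to four, at any $\theta\in\K$, then has the form
$$
a+b^\top\zeta+\tr[J(\zeta\zeta^\top-\Sigma_\vt)],\qquad |a|=O(T),\quad|b|+\|J\|_{HS}=O(\sqrt T).
$$
The moments of Gaussian polynomials of degree two are equivalent, so the random part is $O(\sqrt T)$. In particular, $\nabla\ell(\vt)$ and $\nabla^2\ell(\vt)+I(\vt)$ are $O(\sqrt T)$. Sobolev's inequality on $\K$, with an exponent $s>d$, gives $\sup_\K|\nabla^3\ell|=O(T)$. The function $I$ is Lipschitz with constant $O(T)$. Taylor's formula now yields
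$$
\nabla\ell(\tilde\vt)=\nabla\ell(\vt)-I(\tilde\vt)(\tilde\vt-\vt)+O(1).
$$
Hence $\overline\vt-\vt=I(\vt)^{-1}\nabla\ell(\vt)+O(1/T)$. The leading term is centered, is $O(T^{-1/2})$ and has covariance $I(\vt)^{-1}$. Both claims follow.
\end{proof}

\end{document}
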